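# Exact Average-Case Rates of the Saddle-Point Algorithm for the Generalized Dantzig Selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fast the last iterate of the primal-dual saddle-point (PDSP) algorithm of Lee, Brzyski and Bogdan solves the generalized Dantzig selector on Gaussian data. The general pointwise guarantee for this method is $O(1/\sqrt k)$. When the sample size exceeds the dimension by an absolute constant, we show that its expected objective error and infeasibility are $O(1/k^2)$ for every pair of norms, without restarts, averaging or strong convexity. The expected squared distance to the solution is $O(1/k)$. We prove matching lower bounds for every pair of polyhedral norms. The stepsize schedule proposed for local acceleration is exponentially slower: its expected squared distance has exact order $1/\log k$. Finally, an example with the ordered $\ell_1$-norm shows that our main bound needs a condition on the sample size.

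## 1 INTRODUCTION

The Dantzig selector (Candès and Tao, 2007) estimates a regression vector by minimizing a norm under a constraint on the residual correlations. Its generalization, the GDS (Chatterjee et al., 2014; Lee et al., 2016), is
$$\min_{w\in\mathbb R^p}F(w)\quad\text{s.t.}\quad G^D(X^T(y-Xw))\le1, \tag{1}$$
where $X\in\mathbb R^{n\times p}$. Here $F$ and $G$ are norms, and $G^D$ is the dual norm of $G$.

Lee et al. (2016) solved (1) with PDSP, an instance of the method of Chambolle and Pock (2011). They proved an $O(1/k)$ rate for averaged iterates and suggested $O(1/\sqrt k)$ for the last iterate. On Gaussian data, however, they found the last iterate much faster than the average. As a possible explanation they gave a local $O(1/k^2)$ bound on the squared distance to a solution. That bound uses decreasing primal stepsizes and assumes an inequality along the trajectory, which their simulations suggested is likely to hold.

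In this paper we find the rates that hold in expectation on Gaussian data. The rate $1/k^2$ does occur, but for the objective error and infeasibility, and with constant stepsizes. The squared distance decays as $1/k$, and the decreasing stepsizes slow it to $1/\log k$. The upper bounds hold for all norms, with constants polynomial in the dimensions. The lower bounds hold for all polyhedral norms, including those of the original and the ordered Dantzig selectors.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The two blocks of a vector $r\in\mathbb R^{2p}$ are written $r^w$ and $r^v$.

## 2 SADDLE-POINT PROBLEM WITH GAUSSIAN DATA

### 2.1 Data Model

Let $n,p\ge2$ and $y=Xw^\natural+\xi$, where $w^\natural$ is fixed and all entries of $X$ and $\xi$ are independent $\mathcal N(0,1)$. Choose $\Lambda\ge2$ with
$$\Lambda^{-1}\|\cdot\|\le F,G\le\Lambda\|\cdot\|,\qquad\|w^\natural\|\le\Lambda .$$
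We write $A=X^TX$ and $b=X^Ty$, and let $F^*$ be the optimal value of (1).

### 2.2 Reformulation

The saddle function of Lee et al. (2016) and its maximal monotone operator, at $z=(w,v)$, are
$$\phi(z)=F(w)+\langle b-Aw,v\rangle-G(v),\qquad T(z)=\big(\partial F(w)-Av,\ \partial G(v)+Aw-b\big).$$
A least squares fit is strictly feasible in (1), so saddle points exist. They are the zeros of $T$. We call $z$ an *$h$-solution* if $T(z)$ contains a vector of norm at most $h$.

### 2.3 Related Works

For general saddle-point problems, the last iterate of the Chambolle–Pock method has an $O(1/\sqrt k)$ gap (Lu and Yang, 2022). Golowich et al. (2020) showed that this order is exact for the related extragradient method. Linear convergence is known under error bounds, whose constants depend on the instance (Fercoq, 2022; Applegate et al., 2023).

Random instances have been studied in special classes. Domingo-Enrich et al. (2021) computed average-case rates for unconstrained bilinear games. The closest works are Anagnostides and Sandholm (2024), on perturbed matrix games, and Xiong (2025), on a restarted method for random linear programs. Both bound the running time with high probability.

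The expected error is decided by the rare instances that such bounds leave out. Even a failure probability of $O(1/k)$ after $k$ steps, multiplied by the worst-case rate, gives only $O(k^{-3/2})$. To reach the exponent 2 we separate two kinds of slow progress and use the randomness of the matrix $A$ to control the worse one.

Our proofs use the proximal point interpretation of He and Yuan (2012) and the parametrization of Minty (1962). The first count in Lemma 4 is a quantitative relative of the results of Alberti and Ambrosio (1999) on singular sets of monotone maps. Varying the data while holding a solution fixed is an idea from Spielman and Teng (2004). The iteration in Lemma 5 has a slowly vanishing objective, a device studied by Cabot (2005).

## 3 ALGORITHM

We shift the dual index of PDSP by one. Starting from $w_0=0$ and $v_0=\mathrm{prox}_{\sigma_0G}(\sigma_0b)$, it reads
$$\begin{aligned}
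w_{k+1}&=\mathrm{prox}_{\tau_kF}(w_k+\mu\tau_kAv_k),\\
\theta_k&=(1+2\gamma\tau_k)^{-1/2},\qquad\tau_{k+1}=\theta_k\tau_k,\qquad\sigma_{k+1}=\sigma_k/\theta_k,\\
v_{k+1}&=\mathrm{prox}_{\sigma_{k+1}G}\big(v_k+\sigma_{k+1}[b-A(w_{k+1}+\theta_k(w_{k+1}-w_k))]\big).
\end{aligned}$$
The *plain* method has $\gamma=0$ and $\mu=1$. The *accelerated* method has $\gamma>0$ and $\mu\in\{1,2\}$. As in Theorem 2 of Lee et al. (2016), we take $2\tau_0\sigma_0L^2=1$, where $L^2=\|A\|+\|A\|^2$. We set $\tau_0=\sigma_0$, since any other fixed ratio amounts to rescaling $F$.

Let $\mathrm{dist}_k$ be the distance from $w_k$ to the solution set of (1), and put
$$\mathrm{err}_k=|F(w_k)-F^*|+\big(G^D(b-Aw_k)-1\big)_+,\qquad\mathrm{res}_k=\|z_k-z_{k-1}\|.$$

**Theorem 1.** *There is an absolute constant $C$ such that, with $\Gamma=(np\Lambda)^C$, the plain method has the following properties.*

*(a) If $n\ge p+C$, then for all $k\ge1$,*
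$$\mathbb E[\mathrm{err}_k+\mathrm{res}_k]\le\Gamma/k^2,\qquad\mathbb E\,\mathrm{dist}_k^2\le\Gamma/k.$$

*(b) If $F$ and $G$ are polyhedral, then for any $n,p\ge2$ there is $c=c(n,p,F,G,w^\natural)>0$ such that, for all large $k$,*
$$\mathbb E\,\mathrm{err}_k\ge c/k^2,\qquad\mathbb E\,\mathrm{dist}_k^2\ge c/k.$$

*(c) If $F$ is a multiple of $G$, then for any $n,p\ge2$ and $k\ge1$ we have $\mathbb E[(\mathrm{err}_k+\mathrm{res}_k)1_{\mathcal E}]\le\Gamma k^{-3/2}$, where*
$$\mathcal E=\big\{G^D(X^T\xi)\le\tfrac12,\ \ \|\xi\|^2\ge2G(w^\natural)+1,\ \ \|[X\ \xi]\|^2\le10(n+p)\big\}.$$

All proofs are in the appendix. Informally, the method can be slow for $k$ steps in two ways. It may *drift* along a nearly flat direction, which has probability about $1/k$ and leaves an error of about $1/k$. It may also *rotate*, which can leave an error of $1/\sqrt k$. Rotation needs a flat primal direction, a flat dual direction, and a weak coupling between them, and each of these costs a factor $1/\sqrt k$ in probability. Both cases therefore contribute at most about $1/k^2$.

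The event in (c) expresses the usual conditions for statistical consistency. For example, let $G$ be a large constant times $\sqrt{n\log p}\,\|\cdot\|_1$. Then $\mathbb P(\mathcal E)\to1$ as $n,p\to\infty$, provided $\|w^\natural\|_1=o(\sqrt{n/\log p})$.

### 3.1 Acceleration without Strong Convexity

**Theorem 2.** *Let $\Lambda^{-1}\le\gamma\le\Lambda$. The accelerated method has the following properties, with $C$ and $\Gamma$ as above.*

*(a) If $n\ge p+C$, then $\mathbb E\,\mathrm{dist}_k^2\le\Gamma/\log k$ for all $k\ge2$.*

*(b) If $F$ and $G$ are polyhedral, then for any $n,p\ge2$ there is $c>0$, independent of $k$, such that for all large $k$,*
$$\mathbb E\,\mathrm{dist}_k^2\ge c/\log k,\qquad\mathbb E\,\mathrm{err}_k\ge c/\log^2k.$$

This does not contradict the local theorem of Lee et al. (2016), which is conditional and applies after an unspecified number of steps. It shows that the conclusion of that theorem fails in expectation. A mean squared distance of $\varepsilon$ takes order $1/\varepsilon$ plain steps, but $e^{\Omega(1/\varepsilon)}$ accelerated steps.

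## 4 THE ORDERED DANTZIG SELECTOR IN HIGH DIMENSIONS

The ordered Dantzig selector has $F=G=J_\lambda$, where $J_\lambda(w)=\sum_i\lambda_i|w|_{(i)}$ and $|w|_{(1)}\ge\dots\ge|w|_{(p)}$. This norm is polyhedral, so the rates in Theorems 1(a) and 2(a) are exact for it. It also shows that Theorem 1(a) needs a condition on $n$.

**Theorem 3.** *Let $2\le n\le p$ and $F=G=J_\lambda$ with $\lambda_1\ge\dots\ge\lambda_p>0$. Then the plain method has $\mathbb E\,\mathrm{res}_k\ge ck^{-3/2}$ for all large $k$, where $c>0$ is independent of $k$.*

The reason is that a single small eigenvalue of a square Gram matrix produces all three ingredients of a rotation.

## 5 CONCLUSION

We determined the average-case pointwise rates of PDSP on Gaussian data with $n\ge p+C$. Constant stepsizes give expected error $O(1/k^2)$ for all norms, and no pair of polyhedral norms does better. The accelerated schedule converges only logarithmically in mean square.

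Our bounds match in $k$, but not in their dependence on the dimensions, and we have not optimized $C$. The exact rate on $\mathcal E$ for $n\le p$ remains open.

## References

- G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 1999.
- I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.
- D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.
- A. Cabot. Proximal point algorithm controlled by a slowly vanishing term. *SIAM J. Optim.*, 2005.
- E. Candès and T. Tao. The Dantzig selector. *Ann. Statist.*, 2007.
- A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
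- S. Chatterjee, S. Chen and A. Banerjee. Generalized Dantzig selector: application to the $k$-support norm. *NIPS*, 2014.
- C. Domingo-Enrich, F. Pedregosa and D. Scieur. Average-case acceleration for bilinear games and normal matrices. *ICLR*, 2021.
- O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041, 2022.
- N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
- B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem. *SIAM J. Imaging Sci.*, 2012.
- S. Lee, D. Brzyski and M. Bogdan. Fast saddle-point algorithm for generalized Dantzig selector and FDR control with the ordered $\ell_1$-norm. *AISTATS*, 2016.
- H. Lu and J. Yang. On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061, 2022.
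- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.

## Appendix

Until the proofs of the lower bounds, $c$ and $C$ denote absolute constants. We use Minty's theorem in the following form: a maximal monotone operator plus a positive definite matrix takes each value at exactly one point.

### Properties of the Plain Iteration

Let $r\in T(z)$ and $r'\in T(z')$, and let $\hat z$ be any point. Convexity of $\phi$ in $w$ and concavity in $v$ give
$$\langle r^w,w'-w\rangle-\langle r'^v,v'-v\rangle\le\phi(z')-\phi(z)\le\langle r'^w,w'-w\rangle-\langle r^v,v'-v\rangle, \tag{2}$$
$$\langle r,z-\hat z\rangle\ge\phi(w,\hat v)-\phi(\hat w,v). \tag{3}$$

For the plain method put $\tau=\tau_0$ and
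$$P=\begin{pmatrix}I&\tau A\\ \tau A&I\end{pmatrix},\qquad d_k=z_{k-1}-z_k,\qquad\Delta_k=\|d_k\|_P,$$
where $\|z\|_P^2=\langle z,Pz\rangle$. Then $\|z\|/2\le\|z\|_P\le\sqrt2\|z\|$, and the updates say that $r_k:=Pd_k/\tau\in T(z_k)$. This is a proximal point iteration, so it converges to a saddle point. Monotonicity of $T$ gives
$$\|z_k-z_l\|_P^2+\|d_k-d_l\|_P^2\le\|z_{k-1}-z_{l-1}\|_P^2. \tag{4}$$
The same inequality holds against a constant run at a saddle point $z^*$. Hence $\Delta_k$ and $\|z_k-z^*\|_P$ are nonincreasing, and $\sum_k\Delta_k^2\le\|z_0-z^*\|_P^2$.

**Lemma 1.** *Suppose that $h/2<\Delta_k\le h$ for $t\ge C$ consecutive indices. Then two of the corresponding iterates $z,z'$ satisfy one of the following:*

- *(drift) $\|z-z'\|\ge cth$;*
- *(rotation) $\min\{\|w-w'\|,\|v-v'\|\}\ge\|z-z'\|/2\ge c\sqrt t\,h$.*

*Proof.* Number the indices $0,\dots,t-1$. Let $l=\lfloor t/3\rfloor$ and $m=\lfloor c_0\sqrt t\rfloor$, where $c_0$ is a small absolute constant. Define the averaged steps
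$$a_k=\frac{d_k+\dots+d_{k+m-1}}m=\frac{z_{k-1}-z_{k+m-1}}m.$$
For $0\le i<m$, telescoping (4) gives $\sum_{k\ge1}\|d_k-d_{k+i}\|_P^2\le\|z_0-z_i\|_P^2\le m^2h^2$. By convexity,
$$\sum_{k=1}^{2l}\|d_k-a_k\|_P^2\le c_0^2th^2. \tag{5}$$
So $\|a_k\|_P\ge h/4$ for some $k\in(l,2l]$. By (4), $\|a_k\|_P$ is nonincreasing. Therefore $h/6\le\|a_k\|\le2h$ for $1\le k\le l$.

Let $Q(a)=\|a^w\|^2-\|a^v\|^2$. If $|Q(a_k)|\le\|a_k\|^2/2$ for some $k\le l$, the rotation alternative holds. Otherwise $|Q(a_k)|>h^2/72$ for all $k\le l$. Since $\|a_{k+1}-a_k\|\le4h/m$, consecutive values of $Q(a_k)$ differ by at most $16h^2/m$, so they all have the same sign. By (5) and Cauchy–Schwarz,
$$\Big|\sum_{k=1}^lQ(d_k)\Big|\ge(l/72-8c_0t)h^2\ge cth^2.$$

We have $\tau(\langle r_k^w,d_k^w\rangle-\langle r_k^v,d_k^v\rangle)=Q(d_k)$, because the terms containing $A$ cancel. Thus (2) gives
$$\big|\tau\phi(z_{k-1})-\tau\phi(z_k)-Q(d_k)\big|\le3h\|d_k-d_{k-1}\|_P.$$
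By (4), $\sum_{k\ge1}\|d_k-d_{k-1}\|_P^2\le h^2$. Summing over $k\le l$ yields $\tau|\phi(z_0)-\phi(z_l)|\ge cth^2-3\sqrt t\,h^2$. By (2), the left side is at most $3h\|z_0-z_l\|$. This is the drift alternative. ∎

The next lemma fills a segment or a rectangle with approximate solutions.

**Lemma 2.** *Let $\mathcal R\subset\mathbb R^{2p}$ be a segment or rectangle with diameter $\rho\ge16h>0$ and sides at least $\rho/2$. Let $\Pi$ be the orthogonal projection onto its direction space. Suppose that each corner $\hat z$ satisfies*
$$\langle r,z-\hat z\rangle\ge-h(\rho+\|z-\hat z\|)\quad\text{whenever }r\in T(z). \tag{6}$$
*Then for every $\zeta$ in the concentric copy of $\mathcal R$ of half the size, there is a $40h$-solution $z$ with $\|\Pi(z-\zeta)\|\le36h$ and $\|z-\zeta\|\le5\rho$.*

*Proof.* By Minty's theorem there is $z$ with $-e-(h/\rho)f\in T(z)$, where $e=\Pi(z-\zeta)$ and $f=(I-\Pi)(z-\zeta)$. Choose a corner with $\langle e,\zeta-\hat z\rangle\ge\rho\|e\|/8$. Then (6) gives
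$$\|e\|^2+\frac h\rho\|f\|^2+\frac\rho8\|e\|\le h(2\rho+\|e\|+\|f\|).$$
Hence $\rho\|e\|/16+(h/\rho)(\|f\|-\rho/2)^2\le9h\rho/4$. It follows that $\|e\|\le36h$ and $\|f\|\le2\rho$. ∎

### Counting Approximate Solutions

Fix $K\ge10np\Lambda$. We write $a\lesssim b$ for $a\le K^Cb$, and use $O(\cdot)$ in the same sense. *Small* means at most $K^{-C}$ and *large* means at least $K^C$, for a sufficiently large absolute $C$.

The Wishart matrix $M=[X\ \xi]^T[X\ \xi]$ determines $A$ and $b$. If $G^D(b)\le1$, all iterates equal the solution $0$. We therefore work on a set $\Omega$ of matrices $M$ with $G^D(b)>1$ and $\|M\|\le K$, in one of two settings:

- **(I)** $n>p$, and $\|M^{-1}\|\le K$ on $\Omega$;
- **(II)** $F=\nu G$ for some $\nu>0$, and $\Omega\subset\mathcal E$.

Let $\pi$ be the probability that $M$ lies within $1/(2K)$ of $\Omega$. On $\Omega$ we have $\Lambda^{-2}\le\|b\|^2\le\|A\|\|y\|^2$, so $\|A\|\gtrsim1$ and $1\lesssim\tau_0\lesssim1$.

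For $z=(w,v)$, let $E_z\subset\mathbb R^{p+1}$ be spanned by $a_1=(v,0)$ and $a_2=(w^\natural-w,1)$. The first $p$ coordinates of $Ma_1$ and $Ma_2$ are $Av$ and $b-Aw$.

**Lemma 3.** *Let $h$ be small. On $\Omega$, every $h$-solution has $\|z\|\lesssim1$. If it has $w\ne0$, then*
$$\|v\|\gtrsim1,\qquad\langle a,Ma\rangle\gtrsim\|a\|^2\quad(a\in E_z). \tag{7}$$
*The probability that $\Omega$ occurs and some $h$-solution has $w=0$ is $\lesssim h\pi$.*

*Proof.* We have $Av+r^w\in\partial F(w)$ and $b-Aw+r^v\in\partial G(v)$ with $\|r\|\le h$. Subgradients of a norm lie in the dual unit ball, and on its boundary at nonzero points. So $w\ne0$ implies $\|Av\|\gtrsim1$. In setting (I), the first two claims follow from $\|A^{-1}\|\le\|M^{-1}\|\le K$.

In setting (II), expand $G(v)=\langle X^T\xi+A(w^\natural-w)+r^v,v\rangle$ to get
$$F(w)+G(v)/2\le F(w^\natural)+h(\|w^\natural\|+\|w\|+\|v\|).$$
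Thus $\|z\|\lesssim1$ and $G(w)+G(v)/\nu\le2G(w^\natural)+O(h)$. Suppose that $w\ne0$, and write $y-Xw=tXv+f$ with $f\perp Xv$. Applying $G^D(X^T\cdot)$ gives $|t|\le1/\nu+O(h+\|f\|)$. Since $\xi=X(w+tv-w^\natural)+f$,
$$\|\xi\|^2\le\tfrac12G(w+tv-w^\natural)+\|\xi\|\|f\|\le\tfrac32G(w^\natural)+O(h+\|f\|).$$
The definition of $\mathcal E$ forces $\|f\|\gtrsim1$. Together with $\|Xv\|\gtrsim1$, this proves (7).

Finally, an $h$-solution with $w=0$ requires $1<G^D(b)\le1+\Lambda h$. The variable $\operatorname{tr}M\sim\chi^2_{n(p+1)}$ is independent of $M/\operatorname{tr}M$, and $b$ is linear in $M$. Given $M/\operatorname{tr}M$, the event confines $\log\operatorname{tr}M$ to an interval of length at most $\Lambda h$. Starting from $\Omega$, a change of at most $K^{-3}$ in $\log\operatorname{tr}M$ alters its density by a bounded factor and moves $M$ by less than $1/(2K)$. The last claim follows. ∎

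Call an $h$-solution $z$ *$s$-loose* if there is an $h$-solution $z'$, its *partner*, with
$$\rho:=\|z-z'\|\ge sh,\qquad\min\{\|w\|,\|w-w'\|,\|v-v'\|\}\ge\rho/200.$$
Let $\eta=K^{-C}$, with $C$ fixed in the proof below. Let $N_h$ be the largest number of $h$-solutions with $w\ne0$ and pairwise distances greater than $4ph/\eta$. Define $N_{h,s}$ in the same way for $s$-loose $h$-solutions.

**Lemma 4.** *For small $h>0$ we have $\mathbb E[N_h1_\Omega]\lesssim\pi$. In setting (I), also $\mathbb E[N_{h,s}1_\Omega]\lesssim\pi/s$ for every $s>0$.*

*Proof.* **Step 1: from counts to volumes.** Put $d=2p$, and let $\mathcal B_R$ be the volume of a ball of radius $R$ in $\mathbb R^d$. Every $x\in\mathbb R^d$ has a unique representation $x=r+\eta z$ with $r\in T(z)$. By monotonicity, $r$ and $\eta z$ are 1-Lipschitz functions of $x$.

Let $z_i$ be the points counted by $N_h$, with residuals $r_i$. The balls of radius $dh$ around the points $r_i+\eta z_i$ are disjoint. On the $i$th ball we have $\|r\|\le h':=(d+1)h$ and $\|z-z_i\|\le dh/\eta$. Taking $h$ small after $\eta$ is fixed, the bounds $\|z\|\lesssim1$ and (7) persist on these balls, with constants independent of $\eta$.

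Call $x$ *admissible* if these bounds hold and $\|r\|\le h'$. Then $N_h\mathcal B_{dh}$ is at most the volume of the admissible set. Since $\mathcal B_{h'}\le e\mathcal B_{dh}$, it suffices to show that the expected volume on $\Omega$ is $\lesssim\pi\mathcal B_{h'}$.

**Step 2: coordinates independent of the data.** Write $T(z)=\partial H(z)+Wz-(0,b)$, where $H(z)=F(w)+G(v)$ and $Wz=(-Av,Aw)$. Let $z(m)$ solve $m\in\partial H(z)+\eta z$. This map is the gradient of the conjugate of $H+\eta\|\cdot\|^2/2$. At almost every $m$ it has a symmetric derivative $\Theta$ with $0\preceq\Theta\preceq I/\eta$.

The map $x_M(m)=m+Wz(m)-(0,b)$ is a Lipschitz bijection, and the corresponding residual is $r_M(m)=x_M(m)-\eta z(m)$. Since $W$ is skew, its Jacobian $j_M(m)=\det(I+W\Theta)$ is positive. By the area formula, the expected volume equals
$$\int\mathbb E[j_M(m)1_{S(m)}]\,dm,$$
where $S(m)$ is the set of $M\in\Omega$ for which $x_M(m)$ is admissible.

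The inequality $\langle(I+W\Theta)a,\Theta a\rangle\ge\eta\|\Theta a\|^2$ shows that $\|\Theta(I+W\Theta)^{-1}\|\le1/\eta$. Therefore, for any two data matrices,
$$j_M/j_{M'}\le(1+\|W-W'\|/\eta)^{\operatorname{rank}(W-W')}. \tag{8}$$

**Step 3: absorbing $\eta z$ into the data.** Fix $m$ and $z=z(m)$. Partition $M$ in an orthonormal basis whose first two vectors span $E_z$. Conditioning on the first two Gaussian columns shows that $(M_{11},M_{21})$ is independent of the Schur complement $M_{22}-M_{21}M_{11}^{-1}M_{12}$. Its density is proportional to
$$(\det M_{11})^{(n-p-2)/2}\exp\big(-\tfrac12\operatorname{tr}M_{11}-\tfrac12\operatorname{tr}M_{21}M_{11}^{-1}M_{12}\big).$$
Keep the Schur complement fixed, and translate $(M_{11},M_{21})$ so that the new matrix $M'$ satisfies
$$(M'-M)a_1=\eta\big(w,\ \|v\|^2-\langle w^\natural-w,w\rangle\big),\qquad(M'-M)a_2=\eta(v,0).$$
The last coordinates are chosen so that $M'_{11}$ is symmetric. The translation depends only on $m$, and $x_{M'}(m)=r_M(m)$.

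For $M\in S(m)$, (7) shows that the translation, the change in log-density, and $\|M'-M\|$ are all $O(\eta)$. Also, $M'-M$ has rank at most 4. Fix $\eta$ so small that the density changes by a factor of at most 2 and $\|M'-M\|\le1/(4K)$. By (8), $j_M\lesssim j_{M'}$. Thus
$$\mathbb E[j_M1_{S(m)}]\lesssim\mathbb E\big[j_M1\{\|x_M(m)\|\le h',\ \operatorname{dist}(M,\Omega)\le1/(2K)\}\big]. \tag{9}$$
By the area formula, the expectation on the right integrates over $m$ to $\pi\mathcal B_{h'}$. This proves the first claim.

**Step 4: partners are transversal to $v$.** For the second claim we may assume that $s$ is large, since $N_{h,s}\le N_h$. Every point of a ball from Step 1 then inherits the partner of its center, with $\rho\ge sh/2$ and with 400 in place of 200. Restrict $S(m)$ to the matrices for which $z(m)$ has such a partner. We must gain a factor $1/s$ in (9).

Let $u=z'-z$. Let $\psi$ be the subgradient of $H$ at $z'$ determined by its residual, minus the subgradient $m-\eta z$ at $z$. Then $\|\psi+Wu\|\le2h'$. The numbers $\langle\psi^w,u^w\rangle$ and $\langle\psi^v,u^v\rangle$ are nonnegative, and their sum is at most $2h'\rho$. Since $F$ is a norm,
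$$0\le-\langle\psi^w,w\rangle\le\langle\psi^w,u^w\rangle,$$
and likewise for $G$. Using $\rho\le400\|w\|\lesssim1$, we obtain
$$|\langle u^v,Aw\rangle|\lesssim h\|w\|,\qquad|\langle u^w,Av\rangle|\lesssim h.$$
In contrast, $\langle v,Aw\rangle\ge F(w)-h'\|w\|\gtrsim\|w\|$ and $\langle v,Av\rangle\gtrsim1$. Write either block of $u$ as $\alpha v+u_\perp$ with $u_\perp\perp v$. These inequalities give $|\alpha|\lesssim h+\|u_\perp\|$. As $s$ is large, it follows that $\|u_\perp\|\gtrsim\rho$.

Let $(f_i)$ be an orthonormal basis of $v^\perp$. Choose $i$ to maximize $|\langle f_i,u^w\rangle|$ and $j$ to maximize $|\langle f_j,u^v\rangle|$. For $f=f_i+lf_j$ with $l\in\{0,1,2\}$, each of the two inner products falls below a third of its maximum for at most one $l$. Hence one of at most $3p^2$ fixed vectors $f\perp v$ satisfies
$$|\langle f,u^w\rangle|\gtrsim\rho,\qquad|\langle f,u^v\rangle|\gtrsim\rho.$$
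Cover $S(m)$ by classes according to $f$ and the signs of these two products.

**Step 5: each class is thin.** Put $\hat f=(f,-\langle f,w^\natural-w\rangle)$, which is orthogonal to $E_z$. Adding $t\hat f\hat f^T$ to $M$ adds $tff^T$ to $A$. It preserves $r_M(m)$ and the action of $M$ on $E_z$.

Suppose that $M$ and $\tilde M=M+t\hat f\hat f^T$ lie in the same class, with partner data $(u,\psi,\rho)$ and $(\tilde u,\tilde\psi,\tilde\rho)$. Adding the subgradient inequalities around the three points $w$, $w+u^w$, $w+\tilde u^w$ gives
$$\langle\tilde\psi^w,u^w\rangle\le\langle\psi^w,u^w\rangle+\langle\tilde\psi^w,\tilde u^w\rangle\le2h'(\rho+\tilde\rho).$$
Similarly $\langle\psi^v,\tilde u^v\rangle\le2h'(\rho+\tilde\rho)$. Now $\tilde\psi^w$ is within $2h'$ of $\tilde A\tilde u^v$, and $\psi^v$ is within $2h'$ of $-Au^w$. Adding the two inequalities, and then exchanging the roles of $M$ and $\tilde M$, gives
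$$t\langle f,u^w\rangle\langle f,\tilde u^v\rangle\le6h'(\rho+\tilde\rho),\qquad-t\langle f,\tilde u^w\rangle\langle f,u^v\rangle\le6h'(\rho+\tilde\rho).$$
The two products of inner products have the same sign, and both have size $\gtrsim\rho\tilde\rho$. Therefore $|t|\lesssim1/s$.

So a class $S$ meets each line parallel to $\hat f\hat f^T$ in a parameter set of length $\lesssim1/s$. For $M\in S$ and $0\le t\le\eta$, adding $t\hat f\hat f^T$ changes $j_M$ by a factor of at most 100, by (8). In setting (I) it changes the Wishart density, proportional to $(\det M)^{(n-p-2)/2}e^{-\operatorname{tr}M/2}$, by a factor of at most 2 if $\eta$ was chosen small enough. With $S'=S+[0,\eta]\hat f\hat f^T$,
$$\eta\,\mathbb E[j_M1_S]\le200\int_0^\eta\mathbb E\big[j_M1_S(M-t\hat f\hat f^T)\big]dt\lesssim\frac1s\,\mathbb E[j_M1_{S'}].$$
Matrices in $S'$ still satisfy (7) and $\|r_M(m)\|\le h'$, and they lie within $1/(4K)$ of $\Omega$. Hence (9) applies to $S'$. Summing over the classes and integrating over $m$ completes the proof. ∎

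### Proof of Theorem 1(a) and (c)

**Time spent at one step length.** Let $U_h=\#\{k\ge1:h/2<\Delta_k\le h\}$. By Lemma 3, saddle points and iterates have norm $\lesssim1$ on $\Omega$. Choose a deterministic $D\lesssim1$ such that $\sum_k\Delta_k^2\le D^2$ and drift is impossible in Lemma 1 when $t\ge D/h$. We claim that
$$\mathbb E[U_h1_\Omega]\lesssim\pi, \tag{10}$$
and that in setting (I), for all $t>0$,
$$\mathbb P\big(\Omega,\ U_h\ge\max\{t,D/h\}\big)\lesssim t^{-3/2}\pi. \tag{11}$$

Since $U_h\le4D^2/h^2$, we need only consider small $h$ and a large number $t$ of steps. The iterates counted by $U_h$ are $h_1$-solutions for a deterministic $h_1$ with $h\le h_1\lesssim h$. Apply Lemma 1 to $t$ of them.

In the drift case, $t\lesssim1/h$. Consecutive iterates are within $2h$, so $N_{h_1}\gtrsim t$ unless some $h_1$-solution has $w=0$.

In the rotation case, take $\mathcal R=[w,w']\times[v,v']$, labelled so that $\|w'\|\ge\|w\|$. Its diameter is $\rho\ge c\sqrt t\,h$. Consider a corner $\hat z=(w^{(2)},v^{(1)})$, where $z^{(1)},z^{(2)}\in\{z,z'\}$. For $r''\in T(z'')$, (3) gives
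$$\langle r'',z''-\hat z\rangle\ge\phi(z^{(1)})-\phi(z^{(2)})-h_1\|w''-w^{(1)}\|-h_1\|v''-v^{(2)}\|.$$
By (2), $|\phi(z)-\phi(z')|\le2h_1\rho$, so (6) holds with $4h_1$. Apply Lemma 2 at the points
$$\zeta=\big(w+s_1(w'-w),\ v+s_2(v'-v)\big),\qquad s_1,s_2\in[5/8,3/4].$$
The component of $\zeta^w$ along $w'-w$ is at least $\rho/16$. The resulting points are therefore $s$-loose $160h_1$-solutions with partner $z$, for a deterministic $s\gtrsim\sqrt t$. A grid of values of $\zeta$ with spacing $K^Ch$ gives $N_{160h_1,s}\gtrsim t$.

Markov's inequality and Lemma 4 now give (11). Taking $t=U_h$ gives
$$U_h\lesssim1+N_{h_1}+N_{160h_1}+h^{-1}1\{\text{some }h_1\text{-solution has }w=0\},$$
and (10) follows from Lemmas 3 and 4.

**Summing over step lengths.** Let $h$ range over the integer powers of 2. If $\Delta_k>x$, then $\sum_{h>x}U_h\ge k$. The levels $h\ge4D/\sqrt k$ contribute at most $k/4$ to this sum. So do the levels $h\ge8D/k$ with $U_h<D/h$. Consequently,
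$$\sum_{x<h<8D/k}U_h\ge\frac k4\qquad\text{or}\qquad\sum_{x<h<4D/\sqrt k}U_h1\{U_h\ge D/h\}\ge\frac k4.$$
Let $\ell_1(x)$ and $\ell_2(x)$ be the numbers of terms in these sums. In setting (I), (10), (11) and a union bound give
$$\mathbb P(\Omega,\Delta_k>x)\lesssim\big(\ell_1(x)k^{-1}+\ell_2(x)^{5/2}k^{-3/2}\big)\pi. \tag{12}$$
Since $\int_0^\infty\ell_1\,dx\lesssim1/k$ and $\int_0^\infty\ell_2^{5/2}dx\lesssim1/\sqrt k$, we obtain $\mathbb E[\Delta_k1_\Omega]\lesssim\pi/k^2$.

In setting (II), (10) alone gives $\mathbb P(\Omega,\Delta_k>x)\lesssim\ell_2(x)\pi/k$. Hence $\mathbb E[\Delta_k1_\Omega]\lesssim\pi k^{-3/2}$.

**Error and distance.** The inclusion $b-Aw_k+r_k^v\in\partial G(v_k)$ gives $G^D(b-Aw_k)\le1+\Lambda\|r_k\|$ and $\phi(z_k)=F(w_k)-\langle r_k^v,v_k\rangle$. By (2), $|\phi(z_k)-F^*|\lesssim\|r_k\|$. Thus $\mathrm{err}_k+\mathrm{res}_k\lesssim\Delta_k$. Taking $K=10np\Lambda$ proves (c).

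In setting (I), (12) gives $\mathbb P(\Omega,\Delta_k>1/k)\lesssim\pi/k$. If $\Delta_k\le1/k$, then
$$\mathrm{dist}_k\le2\sum_{j>k}\Delta_j\le2\sum_{h<2/k}hU_h.$$
Since $\mathrm{dist}_k\lesssim1$ on $\Omega$, (10) yields $\mathbb E[\mathrm{dist}_k^21_\Omega]\lesssim\pi/k$.

**Removing $\Omega$.** Let $\chi=\max\{\|M\|,\|M^{-1}\|\}$ and $K_i=2^i\cdot10np\Lambda$. Apply the bounds above on $\{\chi\le K_0\}$ and on each set $\{K_{i-1}<\chi\le K_i\}$, intersected with $\{G^D(b)>1\}$. For $i\ge1$ we have $\pi\le\mathbb P(\chi>K_i/4)$.

Each diagonal entry of $M^{-1}$ is the reciprocal of a chi-squared variable with $n-p$ degrees of freedom. Bounding norms by traces gives $\mathbb E\chi^q\le C_q(np)^q$ for every integer $q<(n-p)/2$. Choose an absolute $q$ larger than the exponents hidden in $\lesssim$. By Markov's inequality, the factors $K_i^C\pi$ then sum to at most $(np\Lambda)^{C'}$. This proves (a). ∎

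### Properties of the Rescaled Iteration

For either method put $u_k=\mu\tau_kv_k$ and $\kappa=\mu\tau_0^2$. By homogeneity of $G$, the updates become
$$\begin{aligned}w_{k+1}&=\mathrm{prox}_{\tau_kF}(w_k+Au_k),\\ u_{k+1}&=\mathrm{prox}_{\kappa G}\big(\theta_ku_k+\kappa[b-A(w_{k+1}+\theta_k(w_{k+1}-w_k))]\big).\end{aligned} \tag{13}$$
For any saddle point, $(w^*,\tau_kv^*)$ is a run of (13). Since $\kappa\|A\|^2\le\|A\|/(1+\|A\|)$, the matrix $Y=I/\kappa-A^2$ is positive definite. Define the norm
$$|(w,u)|^2=\|w+Au\|^2+\|u\|_Y^2.$$
On $\Omega$ it is within a factor $K^C$ of the Euclidean norm. For $\gamma>0$ we have $\tau_{k+1}^{-1}-\tau_k^{-1}=2\gamma/(1+\sqrt{1+2\gamma\tau_k})$, so $\tau_k$ has order $1/(k+1)$.

**Lemma 5.** *Each step of (13) is nonexpansive in $|\cdot|$. If $\gamma>0$ and $R_k=|(w_k-w^*,u_k-\tau_kv^*)|$, then on $\Omega$,*
$$\tau_k\big(\mathrm{err}_{k+1}+\|u_{k+1}-\tau_{k+1}v^*\|^2\big)\lesssim R_k^2-R_{k+1}^2+\tau_k^2. \tag{14}$$
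*For any fixed data with $A\ne0$, (14) holds with some finite constant.*

*Proof.* Let $(w,u)$ and $(w^+,u^+)$ be the differences of two runs before and after a step, and write $\theta=\theta_k$. The differences of the subgradients of $\tau_kF$ and of $G$ produced by the step are
$$q=w+Au-w^+,\qquad q'=\theta Yu+\theta Aq-Aw^+-u^+/\kappa.$$
Expanding the squares verifies the identity
$$\begin{aligned}|(w,u)|^2-|(w^+,u^+)|^2={}&2\langle q,w^+\rangle+2\langle q',u^+\rangle+(1-\theta^2)(\|q\|^2+\|u\|_Y^2)\\&+\|\theta q-Au^+\|^2+\|\theta u-u^+\|_Y^2.\end{aligned}$$
Every term on the right is nonnegative, which proves the first claim.

Now let the second run be $(w^*,\tau_kv^*)$, and let $g'\in\partial G(u_{k+1})$ be the subgradient of the first run. Since $F$ and $G$ are norms,
$$\langle q,w^+\rangle\ge\tau_k[F(w_{k+1})-\langle Av^*,w_{k+1}\rangle],\qquad\langle q',u^+\rangle\ge\tau_{k+1}[G(v^*)-\langle g',v^*\rangle].$$
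Both brackets are nonnegative. Let $\Sigma$ be their sum, and put $\iota=\|\theta q-Au^+\|+\|\theta u-u^+\|$. As $1-\theta^2\gtrsim\tau_k$, the identity gives
$$\tau_k(\Sigma+\|u\|^2)+\iota^2\lesssim R_k^2-R_{k+1}^2.$$
Moreover,
$$g'-(b-Aw_{k+1})=Y(\theta u-u^+)+A(\theta q-Au^+)=O(\iota).$$
Using $F^*=\langle b,v^*\rangle-G(v^*)$, we get $\Sigma=F(w_{k+1})-F^*+O(\iota)$. Since $G^D(g')\le1$, it follows that $\mathrm{err}_{k+1}\lesssim\Sigma+\iota$. The bounds $\|u^+\|\le\|u\|+\iota$ and $\tau_k\iota\le\tau_k^2+\iota^2$ now give (14). ∎

### Proof of Theorem 2(a)

We show that $\mathbb E[R_k^21_\Omega]\lesssim\pi/\log k$, where $z^*$ is the saddle point of least norm. The event $\Omega$ is then removed as before. We may assume that $k$ is large.

Choose a deterministic $D\lesssim1$ with $R_0\le D$, and put $\rho_i=2^{-i}D$. Let $t_i$ be the sum of $\tau_j$ over those $j\in[\sqrt k,k)$ with $R_j,R_{j+1}\in(\rho_i/2,\rho_i]$.

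Suppose that $\rho_i\ge k^{-1/4}$ and $t_i\ge t$, with $t$ large. Sum (14) over these $j$, using $\sum_{j\ge\sqrt k}\tau_j^2\lesssim k^{-1/2}$. For one of them,
$$\mathrm{err}_{j+1}+\|u_{j+1}-\tau_{j+1}v^*\|^2\lesssim\rho_i^2/t.$$
Hence $\rho_i\lesssim\|w_{j+1}-w^*\|\lesssim\rho_i$. For $\hat z=(w_{j+1},v^*)$ and any $r\in T(z)$, (3) gives
$$\langle r,z-\hat z\rangle\ge F^*-\phi(w_{j+1},v)\ge-(1+G(v))\,\mathrm{err}_{j+1}.$$
So the segment $[z^*,\hat z]$ satisfies (6) with $h=K^C\rho_i/t$. Lemma 2 gives $N_{40h}\gtrsim t$, unless some $40h$-solution has $w=0$. By Lemmas 3 and 4,
$$\mathbb P(\Omega,t_i\ge t)\lesssim\pi/t.$$
This bound is trivial when $t$ is not large.

Suppose now that $R_k>\rho_l/2$ and $\rho_l\ge k^{-1/4}$. At most $l\lesssim\log k$ steps in the window change level, and each has $\tau_j\lesssim k^{-1/2}$. Thus $\sum_{i\le l}t_i\gtrsim\log k$. A union bound gives
$$\mathbb P(\Omega,R_k>\rho_l/2)\lesssim(l+1)^2\pi/\log k.$$
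Multiply by $\rho_l^2$ and sum over $l$. The remaining levels contribute at most $k^{-1/2}\pi$. ∎

### Proof of Theorems 1(b) and 2(b)

From now on, constants may depend on $n,p,F,G,w^\natural$ and $\gamma$, and "small" has its ordinary meaning. Put $S_k=k$ for the plain method and $S_k=\log k$ for the accelerated one. Near any data with $A\ne0$, we have $\sum_{j<k}\tau_j\le CS_k$.

**An instance with an edge of solutions.** Let $a$ be a vertex of the unit ball of $G$. Let $b'$ lie in the relative interior of the dual facet $\Phi=\partial G(a)$.

Choose $g^\circ$ in the relative interior of a $(p-2)$-dimensional face of the dual ball of $F$, with $\langle g^\circ,a\rangle>0$. This is possible because some vertex of that ball has positive inner product with $a$, and every vertex lies in such a face. Then $\langle g^\circ,e\rangle=1$ for exactly two vertices $e_0,e_1$ of the unit ball of $F$, and $\langle g^\circ,e\rangle<1$ for the others.

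Let the first two rows of $X_0$ be $g^\circ/\langle g^\circ,a\rangle^{1/2}$ and $b'-g^\circ/\langle g^\circ,a\rangle$, and let the other rows vanish. Then $X_0^TX_0a=g^\circ$. Since $b'$ lies in the row space, we can choose $y_0$ with $X_0^Ty_0=(1+\epsilon)b'$, where $\epsilon>0$ is small and fixed.

For data near $(X_0,y_0)$ and $t\in[0,1]$, define
$$e_t=(1-t)e_0+te_1,\qquad\alpha_t=\langle Aa,e_t\rangle,\qquad w^t=(\langle b,a\rangle-1)e_t/\alpha_t.$$
The vector $b-Aw^t$ is close to $b'$ and has inner product 1 with $a$. It therefore lies in the relative interior of $\Phi$.

At $(X_0,y_0)$, the points $(w^t,a)$ are saddle points, and there are no others. Indeed, the saddle set is a product. Pairing a dual solution with $w^0$ forces it to be a multiple of $a$, and then to equal $a$. Pairing a primal solution with $a$ forces it to be some $w^t$.

At these data, $\liminf_k|(w_k-w^t,u_k-\tau_ka)|=0$ for some $t$. For the plain method this follows from convergence. For the accelerated method it follows from (14) and boundedness of the iterates, since $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. Relabel the vertices so that $t\le1/2$.

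**Nearby instances.** Let $\delta=\alpha_1-\alpha_0=\langle Xa,X(e_1-e_0)\rangle$. It vanishes at $X_0$. Its gradient there is nonzero, because $X_0a\ne0$ and the vectors $a$ and $e_1-e_0$ are linearly independent. So for each neighborhood $\mathcal U$ of $(X_0,y_0)$ and all small $x>0$,
$$\mathbb P(\mathcal U,\ x/2<\delta<x)\ge c_{\mathcal U}\,x. \tag{15}$$

For nearby data with $\delta>0$, put $v^*=a/\alpha_1$. Then $(w^1,v^*)$ is a saddle point. As $Av^*$ exposes only the vertex $e_1$, the solution $w^1$ is unique. Choose a fixed $f$ with $\langle f,e_0\rangle=1$ and $\langle f,e_1\rangle=0$. Checking the vertices shows that
$$\tilde g:=Av^*+(\delta/\alpha_1)f\in\partial F(w^t).$$
Also $b-Aw^t\in\partial G(v^*)$. Hence one step of (13) maps $(w^t,\tau_kv^*)$ to within $C\delta\tau_k$ of $(w^t,\tau_{k+1}v^*)$. By nonexpansiveness, for $k\ge j$,
$$\|w_k-w^t\|\le C|(w_j-w^t,u_j-\tau_jv^*)|+C\delta S_k.$$
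We can make the first term as small as we wish by fixing a suitable $j$ and then, by continuity, a suitable $\mathcal U$. The second term is small if $\delta<x:=c/S_k$.

At the base data, $\langle f,w^t\rangle=\epsilon(1-t)\ge\epsilon/2$. Therefore $\langle f,w_k\rangle\ge\epsilon/4$ on the event in (15), whose probability is at least $c/S_k$. Since $\langle f,w^1\rangle=0$, we have $\mathrm{dist}_k\ge c$ on this event. On the same event,
$$(1+G(v^*))\,\mathrm{err}_k\ge F(w_k)-\langle Av^*,w_k\rangle\ge\langle\tilde g-Av^*,w_k\rangle\ge c/S_k.$$
Taking expectations proves both statements. ∎

### Proof of Theorem 3

First let $n=p$, and put $\omega=k^{-1/2}$. Choose $r>0$ such that $J_\lambda(x)=\langle\lambda,x\rangle$ whenever $\|x-\lambda\|\le3r$.

**An event of probability at least $c\omega^2$.** Require that

- the least eigenvalue of $A$ lies in $[\omega,2\omega]$;
- the other eigenvalues lie in a small fixed interval around 1;
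- a unit eigenvector $q$ for the least eigenvalue has $|\langle q,\lambda\rangle|\le r\omega/4$.

The eigenvalues have density proportional to $\prod_ix_i^{-1/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|$, and the eigenvectors are Haar distributed and independent of them. These conditions therefore have probability at least $c\omega^{3/2}$. They imply that $v^*=A^{-1}\lambda$ is within $r$ of $\lambda$.

Given such an $X$, parametrize $y=X(w^*+v^*)$. On the ball $\|w^*-\lambda\|\le r$ the vector $y$ is bounded, so $w^*$ has density at least $c|\det X|\ge c\sqrt\omega$. For these $w^*$, the point $z^*=(w^*,v^*)$ is a saddle point, and
$$T(z)=\big(-A(v-v^*),\,A(w-w^*)\big)\quad\text{for }\|z-z^*\|\le r.$$
As $A$ is invertible and the saddle set is convex, $z^*$ is the only saddle point.

By nonexpansiveness, $z_j$ is $Cj$-Lipschitz in $b$. Moving $w^*$ by $tq$ moves $b$ by at most $2\omega|t|$. So for $j=\lfloor c/\omega\rfloor$, it changes $\langle q,w_j-w^*\rangle$ by at least $|t|/2$. By Fubini's theorem, $\|z_j-z^*\|_P\ge\rho$ on at least half of the ball, for a fixed $\rho\in(0,r/2)$. The resulting event has probability at least $c\omega^2$.

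**Slow rotation on this event.** From time $j$ on, the steps satisfy $\Delta_l\le C/\sqrt j\le C\sqrt\omega$. Let $i>j$ be the first time with $\|z_i-z^*\|_P<\rho$. Then $\|z_i-z^*\|_P\ge\rho/2$.

For $l\ge i$ we have $Pd_l=\tau T(z_l)$ with the linear formula above. This recursion decouples along the eigenvectors of $A$. Since $\|d_i\|\le C\sqrt\omega$, the components of $z_i-z^*$ belonging to eigenvalues near 1 have norm at most $C\sqrt\omega$.

Let $\zeta_l$ be the component of $z_l-z^*$ in the plane spanned by $(q,0)$ and $(0,q)$. Then $\|\zeta_i\|_P\ge\rho/4$. The linear map is skew, so for $l>i$,
$$\|\zeta_{l-1}\|_P^2-\|\zeta_l\|_P^2=\|\zeta_{l-1}-\zeta_l\|_P^2\le C\omega^2\|\zeta_l\|_P^2.$$
Since $k\omega^2=1$, it follows that $\|\zeta_{i+k}\|_P\ge c$. Thus $\Delta_k\ge\Delta_{i+k}\ge c\omega$, and $\mathbb E\,\mathrm{res}_k\ge c\omega^3$.

**The case $n<p$.** Apply this construction to the first $n$ columns and weights. Require in addition that the other columns have sufficiently small norms. This is an independent event of fixed positive probability. The stepsize stays of order 1, and the density bound for $w^*$ still holds.

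Both $y$ and the $n$-dimensional iterates are bounded uniformly in $\omega$. So the last $p-n$ inputs to each proximal step have absolute value at most $\tau\lambda_p$. Appending entries of absolute value at most $\lambda_p$ to a subgradient of the $n$-dimensional ordered norm gives a subgradient of $J_\lambda$ at the zero-padded point. By induction, the last $p-n$ coordinates of the iterates remain zero and the others follow the $n$-dimensional iteration. The same lower bound follows. ∎
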